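# On the trade-off between memory and nonlinearity in weakly driven random recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear readouts of a recurrent network with $N$ neurons have a total information processing capacity of at most $N$. Simulations have long shown that this budget is divided between remembering old inputs and computing nonlinear functions of them. However, the law governing the division has remained unknown. This work derives it for the standard echo state network, with tanh units, Gaussian weights of any gain $g<1$, and a scalar input of small amplitude $\sigma$. We assign an explicit cost to each polynomial task and prove a zero–one law, termed the capacity allocation theorem. Every task below a threshold cost is computed almost exactly, and all tasks above it together receive vanishing capacity. For example, when $\sigma=N^{-a}$, the memory capacity is asymptotic to $a(\log N)^2/(\log(1/g)\log\log N)$. The theorem also gives the capacity of every fixed degree with its leading constant, and shows that degree and temporal length trade off along a straight line. For weaker inputs, down to $\sigma=e^{-o(N)}$, it determines the memory capacity up to a constant factor.

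## 1 Introduction

Reservoir computing processes a time series by feeding it to a fixed random recurrent network and training only a linear readout. The usual measure of such a network is its memory capacity, which counts the past inputs that a readout can reconstruct (Jaeger, 2002). For independent inputs it is at most $N$, and generic linear networks attain this value (Jaeger, 2002; Gonon et al., 2020). Dambre et al. (2012) extended the measure to a complete orthogonal family of polynomial tasks and proved that the capacities still sum to at most $N$. Their simulations, and those of Verstraeten et al. (2010), showed that stronger inputs move capacity from long delays to high degrees. This phenomenon is called the memory–nonlinearity trade-off.

The bound on the sum does not say which tasks a network computes. Inubushi & Yoshimura (2017) proposed a dynamical mechanism for the loss of memory. Mean-field calculations give memory curves when few neurons are read out (Toyoizumi & Abbott, 2011; Schuecker et al., 2018; Haruna & Nakajima, 2019), and predict logarithmic memory for binary networks (Büsing et al., 2010). Takasu & Aoyagi (2025) reached order $\sqrt N$ readout neurons in noisy networks. They observed numerically that higher degrees appear one after another, and left the derivation of the higher-degree capacities open. The closest rigorous result is that of Ballarin et al. (2025). For an activation that is exactly linear near zero and exactly constant far from it, they showed that the memory capacity equals $N$ for very weak binary inputs and $1$ for very strong ones. To our knowledge, the division of capacity among tasks has not been determined for a tanh network.

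There are three difficulties. (1) Without noise, a readout may amplify arbitrarily small components of the state, so the answer depends on covariance eigenvalues far below the $N^{-1/2}$ accuracy of mean-field theory. (2) The same weights are used at every time step. (3) To show that a task is not computed, one must control all $N$ directions of the state space. This work overcomes these difficulties when the input is weak. The range covered includes every amplitude $\sigma=N^{-a}$, and in particular input weight vectors whose Euclidean norm is of order one.

## 2 Results

### 2.1 Overview

Let $s=(s_0,s_1,\dots)$ be the input history, where $s_k$ is the input received $k$ steps ago, and let $Ss=(s_1,s_2,\dots)$. The inputs are independent and uniform on $[-1,1]$. The state $x(s)\in\mathbb R^N$ obeys

$$x(s)=\tanh\big(Wx(Ss)+\sigma v s_0\big).\tag{1}$$

The weights $W_{ij}\sim\mathcal N(0,g^2/N)$ and $v_i\sim\mathcal N(0,1)$ are independent, and $g\in(0,1)$ is fixed. The network starts at rest in the remote past; Lemma 3 shows that this defines $x(s)$. We write

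$$\gamma=\log\frac1g,\qquad L=\log\frac1\sigma,\qquad \mu=\frac{L\log N}{\log L},$$

and assume throughout that, as $N\to\infty$,

$$L/\log\log N\to\infty,\qquad L/N\to0.\tag{2}$$

On $\mathbb R^N$ we use the normalized inner product $\langle u,x\rangle=N^{-1}\sum_iu_ix_i$ and its norm $\|\cdot\|$.

A *task* is a finite multiset $\alpha$ of lags. Its degree $|\alpha|$ is its size. If lag $k$ has multiplicity $\alpha_k$, put $s^\alpha=\prod_ks_k^{\alpha_k}$ and $P_\alpha(s)=\prod_kP_{\alpha_k}(s_k)$, where $P_m$ is the orthonormal Legendre polynomial. Following Dambre et al. (2012), the capacity for $\alpha$ is

$$\mathcal C(\alpha)=1-\min_{u}\ \mathbb E_s\big[(P_\alpha(s)-\langle u,x(s)\rangle)^2\big].$$

We write $\mathcal C_d=\sum_{|\alpha|=d}\mathcal C(\alpha)$, so that $\mathcal C_1$ is the memory capacity. Because $x(-s)=-x(s)$, tasks of even degree have capacity zero. From now on, all tasks have odd degree.

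For a task with lags $k_1\ge\dots\ge k_d$, define its *length* and its *cost* by

$$\ell(\alpha)=k_1+(k_2-k_3)+\dots+(k_{d-1}-k_d),\qquad F(\alpha)=L|\alpha|+\gamma\,\ell(\alpha).\tag{3}$$

The number $e^{-F(\alpha)}$ is the attenuation along the cheapest route by which the network can form $s^\alpha$. Each input enters with a factor $\sigma$, and each passage through $W$ contributes a factor $g$. An odd activation multiplies only an odd number of signals. Thus, the second-oldest input travels beside the oldest until the third arrives, when the three merge, and so on.

### 2.2 A linear readout can undo the nonlinearity at every time step

For a standard Gaussian vector $w$, integration by parts gives

$$\mathbb E_w[(w\cdot r)\tanh(w\cdot y)]=\mathbb E_w[\tanh'(w\cdot y)]\ (r\cdot y).\tag{4}$$

Hence, a linear readout of a wide random layer returns a linear function of the layer's input, up to a scalar gain (Bussgang, 1952). Isomura & Toyoizumi (2021) used this identity to invert one such layer with an error polynomially small in the dimensions.

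Here the signal is smaller than every power of $1/N$ and must be followed through order $\mu$ time steps. We therefore need a version of equation (4) without sampling error. Up to a remainder of about $e^{-t}$, all states are values of polynomials from one fixed space of dimension at most $N^{t/\mu}$, evaluated at $N$ independent Gaussian points. When $t$ is below $\mu$ by a constant factor, there are enough points to reproduce Gaussian expectations on that space exactly. Equation (4) and its higher-order analogues can then be iterated along the cheapest route for each task (Lemma 4).

Conversely, the nonlinear components of cost up to about $\mu$ fill the whole state space (Lemma 5). No readout can cancel all of them, so they mask every weaker component.

### 2.3 Capacity allocation theorem

***Theorem (capacity allocation).*** *Assume (2) and fix $\varepsilon\in(0,1/2)$. With probability tending to one over $W$ and $v$, the capacities sum to $N$, and*

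$$\mathcal C(\alpha)\ge1-e^{-\varepsilon\mu/3}\quad\text{for every }\alpha\text{ with }F(\alpha)\le(1-\varepsilon)\mu,\tag{5}$$

$$\sum_{\alpha:\ F(\alpha)>(1+\varepsilon)\mu+4L}\mathcal C(\alpha)\le e^{-\varepsilon\mu/3}.\tag{6}$$

The proof is given in Methods. When $L=N^{o(1)}$, we have $4L=o(\mu)$, and the two thresholds coincide asymptotically.

### 2.4 Degree and length trade off along a straight line

Define

$$D=\frac{\log N}{\log L},\qquad T=\frac\mu\gamma=\frac{\log(1/\sigma)\,\log N}{\log(1/g)\,\log\log(1/\sigma)}.$$

Then the threshold $F(\alpha)=\mu$ is the line

$$\frac{|\alpha|}{D}+\frac{\ell(\alpha)}{T}=1.$$

Changing the input amplitude moves its two intercepts along the curve $\gamma T=DN^{1/D}$.

***Corollary.*** *Under (2), $T/4\le\mathcal C_1\le5T$ with probability tending to one. If also $L=N^{o(1)}$, then for every fixed odd $d$, in probability,*

$$\mathcal C_d=(1+o(1))\,\frac{T^d}{2^{(d-1)/2}\,d!}.\tag{7}$$

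*In that case, for each fixed $\varepsilon\in(0,1/2)$, all but $o(N)$ of the total capacity lies at degrees between $(1-\varepsilon)D$ and $(1+\varepsilon)D$.*

The boundary depends on the arrangement of the lags as well as on the largest one. When $L=N^{o(1)}$, the products $s_ks_1s_0$ and $s_ks_{k-1}s_{k-2}$ are computed up to $k\approx T$, whereas $s_ks_{k-1}s_0$ is computed only up to $k\approx T/2$.

## 3 Discussion

In this work, we determined which polynomial tasks a weakly driven random tanh network computes. The network spends its $N$ dimensions on the tasks of lowest cost. Cuchiero et al. (2022) constructed state-affine reservoirs as random projections of Volterra expansions. The theorem shows that the ordinary tanh network behaves like such a projection, with weights $e^{-F(\alpha)}$, and locates the point at which it runs out of dimensions.

A weakly driven network is often replaced by its linearization. For memory capacity, this replacement is inaccurate throughout the range (2). The linear network has memory capacity $N$, whereas $T=o(N)$. At $\sigma=N^{-a}$ every neuron is almost linear, yet the memory capacity is polylogarithmic and nearly all capacity belongs to degrees close to $\log N/\log\log N$.

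The analysis has limits. It does not cover a fixed amplitude $\sigma$ or a gain $g\ge1$. When $L$ is a power of $N$, it gives the order of the memory capacity but not its constant. The statements are asymptotic, and convergence may be slow because the estimates require $\log L$ to be large. Finally, the standard definition of capacity allows readouts of any norm, and the readouts constructed here can be very large. Noise or finite precision can therefore impose an earlier cutoff.

## 4 Methods

Throughout, $N$ is sufficiently large, $\delta=\varepsilon/100$, and $\theta=g^{1-\delta}$. Constants $c,C>0$ depend only on $g$ and $\varepsilon$. "With high probability" means with probability tending to one. Assumption (2) gives

$$L\le\mu,\qquad\log N=o(\mu),\qquad\log\mu=o(L).\tag{8}$$

Write $\tanh z=\sum_{p\text{ odd}}a_pz^p$, with $a_1=1$ and $a_3=-1/3$. The classical formula $|a_p|=2(2/\pi)^{p+1}\sum_{j\text{ odd}}j^{-p-1}$ shows that $|a_p|$ is decreasing and that $2^{-p}\le|a_p|\le1$.

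We use three known tools.

*Gaussian conditioning* (Bolthausen, 2014; Bayati & Montanari, 2011). Suppose vectors $q_1,\dots,q_n$, with $n\le N$, are *queried* in turn, each $q_j$ being a function of $v,Wq_1,\dots,Wq_{j-1}$. Let $e_j$ be their Gram–Schmidt vectors, completed by a fixed rule in degenerate cases. Then $\xi_j=We_j/g$ has independent standard Gaussian entries, is independent of everything revealed earlier, and

$$Wq_j=g\sum_{l\le j}\langle q_j,e_l\rangle\,\xi_l.\tag{9}$$

*Matrix powers* (Bai & Yin, 1986). For each fixed $k$, $\|W^k\|_{\rm op}\le(k+1)g^k+o(1)$ in probability. Choose $k_0$ with $(k_0+2)g^{k_0}\le\theta^{k_0}$. Submultiplicativity then gives a constant $\Gamma$ such that, with high probability,

$$\|W^k\|_{\rm op}\le\Gamma\theta^k\quad\text{for all }k\ge0.\tag{10}$$

*Lower tails* (Oliveira, 2013, Theorem 3.1). Let $\mathcal P$ be a fixed $m$-dimensional space of functions of a random vector, with $(\mathbb Ef^4)^{1/2}\le h\,\mathbb Ef^2$ on $\mathcal P$. For independent samples $w_1,\dots,w_N$, with probability at least $1-1/N$,

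$$\frac1N\sum_if(w_i)^2\ge\Big(1-7h\sqrt{\tfrac{m+2\log(2N)}{N}}\Big)\mathbb Ef^2\quad\text{for all }f\in\mathcal P.\tag{11}$$

For Gaussian polynomials of degree at most $J$, hypercontractivity allows $h=3^J$ (Janson, 1997).

### 4.1 Lemma 1

Unions of tasks add multiplicities, and $\alpha+j$ denotes $\alpha$ with $j$ added to each lag. The *reduced cost* is $F_0(\alpha)=L|\alpha|+\gamma\max\alpha\le F(\alpha)$. A *tuple* is an ordered list of an odd number of tasks. Its length and its two costs are the sums over its members. The following hold.

(a) $\ell(\alpha+1)=\ell(\alpha)+1$. Deleting two equal lags does not increase the length. The length of the union of a tuple is at most the length of the tuple.

(b) Every task is the union of a tuple of the same length whose members either equal $\{0\}$ or have only positive lags.

(c) If $0\le j\le\max\alpha$, then $F(\alpha\cup(\beta+j)\cup(\beta'+j))\le F(\alpha)+F(\beta)+F(\beta')$.

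(d) The number $n(t)$ of tuples of reduced cost at most $t$ is at most $N^{t/\mu}$. For $\lambda\ge\delta$, the sum of $e^{-\lambda F}$ over tuples of cost at least $t$ is at most $e^{-(\lambda-\delta)t}$.

*Proof.* Let $n_\alpha(r)$ be the number of lags of $\alpha$ that are at least $r$. Then

$$\ell(\alpha)=\sum_{r\ge1}\omega(n_\alpha(r)),$$

where $\omega$ equals $0$ at zero, $1$ at odd integers and $2$ at positive even integers. This function is subadditive and satisfies $\omega(n-2)\le\omega(n)$, which proves (a).

For (b), make each zero lag a member. If the number of positive lags is odd, they form one more member. If it is even and nonzero, their smallest forms one member and the rest form another. The formula above shows that the length is preserved.

For (c), at levels $r\le j$ the count is already positive and changes by an even number, so $\omega$ is unchanged. At levels $r>j$, use subadditivity.

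For (d), put $b=(\log L)/L\le\delta$. A task of degree $d$ is specified by $d$ nonnegative gaps whose sum is its largest lag. Hence

$$\sum_\alpha e^{-bF_0(\alpha)}=\sum_{d\text{ odd}}\big(L(1-e^{-b\gamma})\big)^{-d}=O(1/\log L)\le\tfrac12.$$

The corresponding sum over tuples is at most $1$. Both claims follow, since $e^{bt}=N^{t/\mu}$. $\square$

### 4.2 Lemma 2

Let $\odot$ denote the entrywise product. Define the Volterra coefficients of equation (1) (cf. Boyd & Chua, 1985) by induction on the largest lag. Put $z_{\{0\}}=v$, put $z_\alpha=0$ for every other task containing $0$, and set

$$z_{\alpha+1}=Wx_\alpha,\qquad x_\alpha=\sum_{(\beta_1,\dots,\beta_p):\ \bigcup_i\beta_i=\alpha}a_p\,z_{\beta_1}\odot\dots\odot z_{\beta_p}.\tag{12}$$

Call a task *admissible* if $|\alpha|\le10\mu/L$ and $\max\alpha\le10\mu/\gamma$. With high probability, every admissible task satisfies

$$\max(\|x_\alpha\|,\|z_\alpha\|_\infty)\le\mu^{9|\alpha|}\theta^{\ell(\alpha)}\le\sigma^{-|\alpha|}e^{-(1-\delta)F(\alpha)}.\tag{13}$$

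*Proof.* Computing $Wx_\alpha$ takes at most $m=2^{|\alpha|}(1+10\mu/\gamma)$ queries, one for each downward shift of each odd sub-multiset. If $m\le N$, equation (9) bounds each entry of $Wx_\alpha$ by $\|x_\alpha\|$ times the square root of a chi-squared variable with at most $m$ degrees of freedom. There are at most $N^{20}$ admissible tasks by Lemma 1(d). A union bound gives, with high probability,

$$\|Wx_\alpha\|_\infty\le C\sqrt{m+\log N}\,\|x_\alpha\|\le\mu2^{|\alpha|}\|x_\alpha\|.\tag{14}$$

If $m>N$, the same bound follows from (10). We also have $\|v\|\le2$ and $\|v\|_\infty\le\mu$ with high probability.

We prove by induction on $d=|\alpha|$ that $\|x_\alpha\|\le G_d\theta^{\ell(\alpha)}$, where $G_d=\mu^{5d-4}d^{3d}$. For $d=1$ this follows from $x_{\{k\}}=W^kv$ and (10). Once it holds in degree $e$, equations (10) and (14) give, for $|\beta|=e$,

$$\|z_\beta\|\le\mu^2G_e\theta^{\ell(\beta)},\qquad\|z_\beta\|_\infty\le\mu^22^eG_e\theta^{\ell(\beta)}.\tag{15}$$

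Let $d\ge3$, and let $h_\alpha$ be the part of (12) with $p\ge3$. Fix the degrees $d_1,\dots,d_p$ of the members. Put $d_*=d-\max_id_i$ and $\Pi=\prod_i(d/d_i)^{d_i}$. The number of tuples with these degrees is at most $d!/\prod_id_i!\le\Pi$. Also $2^{d_*}\le\Pi$, because all members but one have degree at most $d/2$.

Bound a factor of largest degree in $\|\cdot\|$ and the others in $\|\cdot\|_\infty$. By Lemma 1(a), these tuples contribute at most

$$\Pi\,2^{d_*}\mu^{5d-2p}\,d^{3d}\,\Pi^{-3}\,\theta^{\ell(\alpha)}\le2^{-d_*}\mu^{5d-2p}d^{3d}\theta^{\ell(\alpha)}.$$

For fixed $p$, the sum of $2^{-d_*}$ over the degrees is at most $p$. Thus $\|h_\alpha\|\le C\mu^{5d-6}d^{3d}\theta^{\ell(\alpha)}$. Finally,

$$x_\alpha=\sum_{r=0}^{\min\alpha}W^rh_{\alpha-r}$$

has $O(\mu)$ terms, so (10) completes the induction.

The first inequality in (13) follows from (15) and $d\le\mu$. The second follows from $\log\mu=o(L)$. $\square$

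### 4.3 Lemma 3

The *term* of a tuple $(\beta_1,\dots,\beta_p)$ is the vector $a_p\bigodot_i(\sigma^{|\beta_i|}s^{\beta_i}z_{\beta_i})$. Let $X_t^\circ(s)$ be the sum of the terms of all tuples of cost at most $t$, and let

$$X_t(s)=\sum_{F(\alpha)\le t}\sigma^{|\alpha|}s^\alpha x_\alpha.$$

When (10) and (13) hold, the state $x(s)$ exists for every history in $[-1,1]^{\mathbb N}$. Moreover, for $\max(L,\mu/2)\le t\le9\mu$ and every $s$,

$$\|X_t(s)-X_t^\circ(s)\|\le e^{-(1-2\delta)t},\qquad\|x(s)-X_t(s)\|\le e^{-(1-3\delta)t}.\tag{16}$$

*Proof.* Put

$$Z_t(s)=WX_t(Ss)+\sigma vs_0=\sum_{F(\beta)\le t+\gamma}\sigma^{|\beta|}s^\beta z_\beta.$$

By (13) and Lemma 1(d), the supremum norms of the summands add up to at most $\sigma^{1/2}$. Hence $\tanh Z_t$ expands absolutely into terms of tuples.

Both $\tanh Z_t$ and $X_t$ involve only tuples with admissible members. By Lemma 1(a), both include every tuple of cost at most $t$. By Lemma 1(d), each therefore differs from $X_t^\circ$ by at most $e^{-(1-2\delta)t}$ in supremum norm. This proves the first bound and shows that $X_t$ solves equation (1) up to $2e^{-(1-2\delta)t}$.

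Define $\|y\|_*=\sup_{k\ge0}\theta^{-k}\|W^ky\|$. Then $\|y\|\le\|y\|_*\le\Gamma\|y\|$ and $\|Wy\|_*\le\theta\|y\|_*$. If $\|z\|_\infty,\|z'\|_\infty\le\rho$, then

$$\|\tanh z-\tanh z'\|_*\le(1+\Gamma\rho^2)\|z-z'\|_*.$$

Fix a constant $\rho>0$ such that $\theta'=\theta(1+\Gamma\rho^2)<1$, and put $R=2\Gamma e^{-(1-2\delta)t}/(1-\theta')$.

We claim that $\|x(s)-X_t(s)\|_*\le R$ for every finitely supported history. This holds at $s=0$. If it holds at $Ss$, then the argument of tanh in (1) has supremum norm at most $\sigma^{1/2}+\sqrt NR\le\rho$, by (8). The error at $s$ is then at most $\theta'R+2\Gamma e^{-(1-2\delta)t}=R$, which proves the claim.

All arguments of tanh thus stay in the region of contraction. Two finitely supported histories that agree in their first $k$ entries give states within $C\theta'^k$ of each other. Hence $x$ extends to all histories by taking limits, and the second bound follows. $\square$

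### 4.4 Lemma 4

Let $\max(L,\mu/2)\le t\le3\mu$ satisfy $9^{t/L}n(t)=o(N)$, and put $t'=(1-4\delta)t$. With high probability, every task satisfies

$$\epsilon_\alpha:=\inf_u\ \sup_s|s^\alpha-\langle u,x(s)\rangle|\le2e^{(F(\alpha)-t')/2}.\tag{17}$$

*Proof.* **Step 1: a fixed polynomial space.** Query all $x_\alpha$ with $F_0(\alpha)\le t$, in order of increasing reduced cost. This order is valid because $x_\alpha$ depends only on $v$ and on queries of smaller reduced cost. Label the Gram–Schmidt vector and the Gaussian vector of the query $x_\alpha$ by $\beta=\alpha+1$, and label $v$ by $\{0\}$. These Gaussian vectors are the columns of a matrix $\Xi$ with independent standard Gaussian entries. By (9),

$$Z_t(s)=\Xi\,y(s),\qquad y(s)=\Big(\sigma s_0,\ \big(g\langle X_t(Ss),e_\beta\rangle\big)_\beta\Big)=\sum_{F(\beta)\le t+\gamma}s^\beta y_\beta.$$

Here $\Xi y_\beta=\sigma^{|\beta|}z_\beta$, and the Euclidean norm of $y_\beta$ satisfies $|y_\beta|\le e^{-(1-\delta)F(\beta)}$. Moreover, $y_\beta$ is supported on labels of reduced cost at most $F_0(\beta)$.

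Let $J=\lfloor t/L\rfloor$. Let $\mathcal P$ be spanned by the monomials $w_{\beta_1}\cdots w_{\beta_p}$ whose labels form a tuple of reduced cost at most $t$. This space is not random, its dimension is at most $n(t)$, and its degree is at most $J$. It contains

$$f_s(w)=\sum_{\text{tuples of cost}\le t}a_p\prod_is^{\beta_i}(w\cdot y_{\beta_i}).$$

Evaluating $f_s$ on the rows of $\Xi$ gives the vector $f_s(\Xi)=X_t^\circ(s)$.

Now let $w$ be an independent standard Gaussian vector, and let $\varphi$ be the Taylor polynomial of tanh of order $J$. By Hölder's inequality, a product of $p\le J$ standard Gaussian variables has $L^2$ norm at most $(2J)^{p/2}\le e^{\delta Lp}$. Lemma 1(d) therefore gives

$$\|\varphi(w\cdot y(s))-f_s(w)\|_{L^2(w)}\le e^{-(1-3\delta)t}.\tag{18}$$

**Step 2: one time step.** By (11), with high probability, $\|f\|_{L^2}\le\lambda\|f(\Xi)\|$ for all $f\in\mathcal P$, where $1\le\lambda=1+o(1)$. For any $H\in L^2(w)$, the Riesz representation theorem then gives $u\in\mathbb R^N$ such that

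$$\|u\|\le\lambda\|H\|_{L^2},\qquad\langle u,f(\Xi)\rangle=\mathbb E_w[Hf]\quad\text{for all }f\in\mathcal P.$$

For odd $p\le J$ and vectors $r_1,\dots,r_p$, let $H$ be the Wick product of $w\cdot r_1,\dots,w\cdot r_p$, divided by $p!\,a_p$. The Wick product has norm at most $\sqrt{p!}\prod_i|r_i|$, and its inner product with a polynomial $f$ is $\mathbb E[\partial_{r_1}\cdots\partial_{r_p}f]$ (Janson, 1997). Thus $\|H\|_{L^2}\le|r_1|$ for $p=1$, and $\|H\|_{L^2}\le4\prod_i|r_i|$ for $p\ge3$. By (16) and (18),

$$\Big|\langle u,X_t(s)\rangle-\kappa_p(s)\prod_i\big(r_i\cdot y(s)\big)\Big|\le3\|H\|_{L^2}\,e^{-(1-3\delta)t},\tag{19}$$

where the gain is

$$\kappa_p(s)=\frac{\mathbb E_w\varphi^{(p)}(w\cdot y(s))}{p!\,a_p}=1+\sum_{1\le j\le(J-p)/2}\binom{p+2j}{p}\frac{a_{p+2j}}{a_p}(2j-1)!!\,|y(s)|^{2j}.$$

The coefficient of $|y|^{2j}$ has absolute value at most $J^{2j}$. By Lemma 1(d),

$$Y:=\sum_\beta|y_\beta|e^{F(\beta)/2}\le\sigma^{1/3}.$$

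Since $|y(s)|\le Y$, equation (8) gives $|\kappa_p-1|\le\sum_{j\ge1}(JY)^{2j}\le\sigma^{1/2}$.

**Step 3: iteration.** Let $U$ be the maximum of $\lambda^{\ell(\alpha)+1}2^{|\alpha|-1}$ over tasks of cost at most $t$, so that $U=e^{o(\mu)}$. Put $\Delta=3Ue^{-(1-3\delta)t}$. For each such task we construct $u_\alpha$ with $\|u_\alpha\|\le\lambda^{\ell(\alpha)+1}2^{|\alpha|-1}$ and

$$\big|\langle u_\alpha,X_t(s)\rangle-\rho_\alpha(s)e^{-F(\alpha)}s^\alpha\big|\le(\ell(\alpha)+1)\Delta.\tag{20}$$

Here $\rho_\alpha$ is a product of $\ell(\alpha)+1$ gains $\kappa_p(S^js)$, each with $j\le\max\alpha$. In particular, $|\rho_\alpha|\le2$.

We use induction on $\max\alpha$. Decompose $\alpha$ into $\beta_1,\dots,\beta_p$ as in Lemma 1(b). If $\beta_i=\{0\}$, let $r_i$ be the first basis vector, so that $r_i\cdot y(s)=\sigma s_0$. Otherwise let $r_i=(0,(\langle u_{\beta_i-1},e_\beta\rangle)_\beta)$. Since $X_t$ lies in the span of the queries,

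$$r_i\cdot y(s)=g\langle u_{\beta_i-1},X_t(Ss)\rangle,\qquad|r_i|\le\|u_{\beta_i-1}\|.$$

Take $u_\alpha$ from Step 2. The norm bound follows because lengths and degrees add, and $4\le2^{p-1}$ for $p\ge3$. Each factor $r_i\cdot y$ differs from its target by at most $g\ell(\beta_i)\Delta$, and both have absolute value at most one. Since $g|\kappa_p|\le1$, equation (19) yields (20).

Replacing $X_t$ by $x$ adds at most $\Delta$ to the error. Hence some readout approximates $\rho_\alpha s^\alpha$ uniformly within $e^{F(\alpha)-t'}$.

**Step 4: removing the gain.** Expand $\rho_\alpha=1+\sum_\nu\rho_{\alpha,\nu}s^\nu$, where $\nu$ ranges over nonempty multisets of even size. Each term of $|y(S^js)|^2$ adjoins $(\beta+j)\cup(\beta'+j)$, with a coefficient of absolute value at most $|y_\beta||y_{\beta'}|$. Repeated use of Lemma 1(c) gives

$$\sum_\nu|\rho_{\alpha,\nu}|\,e^{(F(\alpha\cup\nu)-F(\alpha))/2}\le\Big(1+\sum_{j\ge1}(JY)^{2j}\Big)^{\ell(\alpha)+1}-1\le\frac12.$$

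Let $\Lambda=\sup_\alpha\epsilon_\alpha e^{(t'-F(\alpha))/2}$. Because $\epsilon_\alpha\le1$, this supremum is finite, and tasks with $F(\alpha)>t'$ contribute at most $1$. For the other tasks, Step 3 gives

$$\epsilon_\alpha\le e^{F(\alpha)-t'}+\sum_\nu|\rho_{\alpha,\nu}|\,\epsilon_{\alpha\cup\nu}\le\Big(1+\frac\Lambda2\Big)e^{(F(\alpha)-t')/2}.$$

Therefore $\Lambda\le2$. $\square$

### 4.5 Lemma 5

Let $d$ be the smallest odd integer that is at least $(1+\varepsilon/4)D$, and let $K=\lceil dN^{1/d}\rceil$. Then $K=o(\mu)$. With high probability,

$$\min_{\|u\|=1}\ \max_{|\alpha|\le d+2,\ \max\alpha\le K}|\langle u,x_\alpha\rangle|\ge e^{-o(\mu)}.\tag{21}$$

*Proof.* We have $3\le d\le\log N$, $N^{1/d}=o(L)$, and

$$(d+2)L\le(1+\varepsilon/4)\mu+4L.\tag{22}$$

Thus $K=o(\mu)$, $K\log N=o(N)$, and $\binom Kd\ge N$. All tasks in (21) are admissible.

**Step 1: the order of queries.** Give a set of distinct lags $k_1>\dots>k_m$, with $m$ odd, the key

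$$(k_1,\ k_3,k_2,\ k_5,k_4,\ \dots,\ k_m,k_{m-1}).$$

Order sets lexicographically by key, placing a proper prefix first. Let $A_1,\dots,A_n$ be the first $n=\lceil0.7N\rceil$ odd subsets of $\{0,\dots,K-1\}$ of size at most $d$, and put $B_j=A_j+1$.

The *children* of a set $A$ are $B=A+1$ and the sets $B\cup\{k,0\}$ with $1\le k<\min B$. Every odd set other than $\{0\}$ has exactly one parent, which precedes it and is no larger. We need two properties of the order.

First, the children of an earlier set precede those of a later set. Indeed, a child's key is the key of $B$, possibly followed by $(0,k)$, while every entry of a shifted key is positive. Siblings appear with $B$ first and then by increasing $k$.

Second, every odd subset $B'\ne B$ of $B$ or of $B\cup\{k\}$ precedes $B$. This is because $|B'|\le|B|$ and the $i$-th largest element of $B'$ is at most that of $B$.

Query $x_{A_1},\dots,x_{A_n}$ in turn. At query $j$, call a vector *known* if it is determined by $v$ and the earlier answers. By the second property and (12),

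$$\begin{aligned}x_{B_j}&=z_{B_j}+\text{known},\\x_{B_j\cup\{k,0\}}&=-2\,v\odot W^kv\odot z_{B_j}+\text{known}\qquad(1\le k<\min B_j),\\x_{B_j\cup\{0,0\}}&=-\,v\odot v\odot z_{B_j}+\text{known},\end{aligned}\tag{23}$$

and the vectors $W^kv=z_{\{k\}}$ appearing here are known. In particular, each query is determined once its parent has been queried. By (9),

$$z_{B_j}=g\eta_j\xi_j+\text{known},$$

where $\eta_j$ is the distance of $x_{A_j}$ from the span of the earlier queries.

**Step 2: one answer supplies several directions.** Apply Gaussian conditioning separately to $v,Wv,\dots,W^{K-1}v$. This gives standard Gaussian vectors $\zeta_1,\dots,\zeta_K$, independent of each other and of $v$, such that $\zeta_k$ is determined by $v,\dots,W^kv$ and

$$W^kv\in r_k\zeta_k+\operatorname{span}(\zeta_1,\dots,\zeta_{k-1}).$$

Here $r_1=g\|v\|$, and $r_{k+1}/(gr_k)$ is the distance of $\zeta_k$ from $\operatorname{span}(v,\zeta_1,\dots,\zeta_{k-1})$. Hence $r_k\ge(g/2)^k$ for all $k\le K$, with high probability.

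For a Euclidean unit vector $a\in\mathbb R^{K+2}$, let $\psi_a$ be the corresponding linear combination of

$$\mathbf 1,\quad v\odot v,\quad v\odot\zeta_1,\ \dots,\ v\odot\zeta_K.$$

Its entries are independent copies of $a'+a''G^2+a'''GG'$, where $G,G'$ are independent standard Gaussians and $(a',a'',a''')$ is a unit vector. By compactness, there is an absolute constant $\tau\in(0,1)$ such that this variable lies in $[-2\tau,2\tau]$ with probability at most $0.02$. An $N^{-3}$-net of the unit sphere has $e^{o(N)}$ points. Hoeffding's inequality then shows that, with high probability, the listed vectors have entries bounded by $N$ and every $\psi_a$ has at least $0.95N$ entries of absolute value at least $\tau$.

At query $j$, restrict $a$ to $\mathbf 1$, $v\odot v$, and the vectors $v\odot\zeta_k$ with $k<\min B_j$. Whether the preceding property holds for this subfamily is determined before the query. Suppose it does, and let $V$ be a known subspace of dimension at most $0.85N$. We claim that, with conditional probability at least $1-e^{-cN}$,

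$$\operatorname{dist}(\psi_a\odot\xi_j,V)\ge\tau/6\quad\text{for all such unit }a.\tag{24}$$

For fixed $a$, consider the vectors in $V^\perp$ supported where $|\psi_a|\ge\tau$. They form a subspace of dimension at least $0.1N$. In Euclidean coordinates, the projection of $\psi_a\odot\xi_j$ onto it is a centered Gaussian with covariance at least $\tau^2I$. Its normalized norm therefore exceeds $\tau/5$ except with probability $e^{-cN}$. The same net, together with $\|\xi_j\|\le2$, gives (24). We use (24) at most $2n$ times, so all uses succeed with high probability.

**Step 3: every query has a new component.** At query $j$, let $V$ be spanned by $v$, by the vectors $x_{A_i}$ whose parents precede $A_j$, and by the parts of the children of $A_j$ in (23) that do not involve $\xi_j$. Its dimension is at most $n+K$.

Modulo $V$, a child minus any combination of its earlier siblings equals $g\eta_j\,\psi\odot\xi_j$, where $\psi$ is a combination of the listed vectors. For the child $B_j$, we have $\psi=\mathbf 1$. For the child $B_j\cup\{k,0\}$, the coefficient of $v\odot\zeta_k$ in $\psi$ is $-2r_k$.

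Put $c_0=g\tau/12$. By (24) and the first property of the order, each child $A_i$ satisfies $\eta_i\ge c_0^{1+k}\eta_j$, where $k=0$ for the child $B_j$. Its length is $\ell(A_j)+1+k$. Starting from $\eta_1=\|v\|\ge c_0$, induction gives

$$\eta_j\ge c_0^{\ell(A_j)+1}\ge c_0^{2K}=:\eta=e^{-o(\mu)}\qquad(j\le n).$$

**Step 4: filling the state space.** We track a determinant, as in the analysis of adaptive least squares (Lai & Wei, 1982). Let $n_1=\lceil0.4N\rceil$. At each query $j\le n_1$, collect both $x_{B_j}$ and $x_{B_j\cup\{0,0\}}$. At each later query, collect only $x_{B_j}$. Let $M_j$ be the sum of the operators $u\mapsto\langle u,q\rangle q$ over the vectors $q$ collected up to query $j$.

For $j\le n_1$, apply (24) with $V$ spanned by the previously collected vectors and by the parts of the two new ones that do not involve $\xi_j$. Each of the first $2n_1$ vectors is then at distance at least $c_0\eta$ from the span of its predecessors. Hence, for every $\lambda>0$,

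$$\det(\lambda I+M_{n_1})\ge\lambda^{N-2n_1}(c_0\eta)^{4n_1}.$$

For $j>n_1$, let $u_j$ be a unit eigenvector for the least eigenvalue of $M_{j-1}$. Conditionally on the past, $\langle u_j,x_{B_j}\rangle$ is Gaussian with standard deviation $g\eta_j/\sqrt N$. With high probability, its absolute value is at least $g\eta N^{-3}$ for all these $j$.

Suppose that $\lambda\in(0,1]$ and $\lambda_{\min}(M_n)\le\lambda$. Then $\lambda_{\min}(M_{j-1})\le\lambda$ for every $j$, so for $j>n_1$,

$$\frac{\det(\lambda I+M_j)}{\det(\lambda I+M_{j-1})}=1+\big\langle x_{B_j},(\lambda I+M_{j-1})^{-1}x_{B_j}\big\rangle\ge\frac{g^2\eta^2N^{-6}}{2\lambda}.$$

Multiplying these bounds gives

$$\det(\lambda I+M_n)\ge\lambda^{N-n-n_1}e^{-o(\mu)N}\ge\lambda^{-0.1N}e^{-o(\mu)N}.$$

On the other hand, (13) bounds this determinant by $(1+2N\mu^{18(d+2)})^N=e^{o(\mu)N}$. Thus $\lambda\ge e^{-o(\mu)}$, and consequently $\lambda_{\min}(M_n)\ge e^{-o(\mu)}$. Since at most $2N$ vectors were collected, (21) follows. $\square$

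### 4.6 Derivation of the theorem

We use two facts about Legendre polynomials. By parity, $P_\alpha$ is a combination of monomials $s^\beta$ with $\beta$ obtained from $\alpha$ by deleting pairs of equal lags, and $s^\alpha$ is a combination of the corresponding $P_\beta$. These $\beta$ cost no more than $\alpha$, by Lemma 1(a). By the three-term recurrence, the absolute values of the monomial coefficients of $P_\alpha$ sum to at most $5^{|\alpha|}$.

For (5), we may assume that $(1-\varepsilon)\mu\ge L$, since otherwise there is no such task. Apply Lemma 4 with $t=(1-\varepsilon/4)\mu$. Its hypothesis holds because $9^{t/L}n(t)\le N^{1-\varepsilon/4+o(1)}$, and we have $t'\ge(1-\varepsilon/2)\mu$. If $F(\alpha)\le(1-\varepsilon)\mu$, the uniform distance from $P_\alpha$ to the readouts is at most

$$2\cdot5^{\mu/L}e^{-\varepsilon\mu/4}\le e^{-\varepsilon\mu/5}.$$

Squaring gives (5).

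For (6), let $\|u\|=1$ and $f=\langle u,X_{9\mu}\rangle$. This polynomial is a combination of at most $N^9$ of the $P_\alpha$, each of degree at most $9\mu/L$. Every monomial coefficient of $f$ therefore has absolute value at most

$$5^{9\mu/L}N^{9/2}\|f\|_{L^2(s)}=e^{o(\mu)}\|f\|_{L^2(s)}.$$

The tasks in Lemma 5 cost less than $9\mu$, so one of these coefficients has absolute value at least $\sigma^{d+2}e^{-o(\mu)}$. Using (22) and (16), we obtain

$$\|\langle u,x\rangle\|_{L^2(s)}\ge e^{-(1+\varepsilon/3)\mu-4L}\|u\|\quad\text{for every }u.\tag{25}$$

The readouts thus form an $N$-dimensional space. Choose an orthonormal basis $f_j=\langle u_j,x\rangle$ of it. Then $\mathcal C(\alpha)=\sum_j(\mathbb E_s[f_jP_\alpha])^2$, and the capacities sum to $N$ by Parseval's identity.

Put $t=(1+\varepsilon)\mu+4L\le5.5\mu$. The entries of $X_t$ are orthogonal to every $P_\alpha$ with $F(\alpha)>t$. By Bessel's inequality, (16) and (25),

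$$\sum_{F(\alpha)>t}\mathcal C(\alpha)\le\sum_j\|u_j\|^2\sup_s\|x(s)-X_t(s)\|^2\le Ne^{-4\varepsilon\mu/3+6\delta t}\le Ne^{-\varepsilon\mu}.$$

Since $\log N=o(\mu)$, this proves (6). $\square$

### 4.7 Derivation of the corollary

The task $\{k\}$ costs $L+\gamma k$. Take $\varepsilon=1/3$. Since $L\le\mu$, equation (6) gives $\mathcal C_1\le13T/3+2\le5T$.

If $\mu\ge3L$, equation (5) covers all $k\le T/3$. If $\mu<3L$, apply Lemma 4 with $t=5L/2$. The only tuples of reduced cost at most $t$ consist of one task of degree one, so $n(t)=O(L)=o(N)$. Every $s_k$ with $k\le L/\gamma$ is then recovered within $2e^{-L/5}$, and $L/\gamma>T/3$. In both cases, $\mathcal C_1\ge T/4$.

Now let $L=N^{o(1)}$, so that $L=o(\mu)$. For fixed $d$ and arbitrarily small fixed $\varepsilon$, the theorem places $\mathcal C_d$, up to a factor $1+o(1)$, between the numbers of degree-$d$ tasks with $\ell\le(1-2\varepsilon)T$ and with $\ell\le(1+2\varepsilon)T$. The length is a linear form in the $d$ gaps $k_1-k_2,\dots,k_{d-1}-k_d,k_d$, with weights $1,2,1,\dots,2,1$. Counting lattice points in the resulting simplex gives (7).

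Finally, by (6), tasks of degree above $(1+\varepsilon)D$ and tasks of cost above $2\mu$ have total capacity $o(1)$. Put $d_0=\lfloor(1-\varepsilon)D\rfloor$. The number of tasks of degree at most $d_0$ and cost at most $2\mu$ is at most

$$\binom{\lfloor2T\rfloor+1+d_0}{d_0}\le(CL)^{d_0}\le N^{1-\varepsilon+o(1)}.$$

Each has capacity at most one, which proves the last claim. $\square$
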